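\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Span}[1]{\langle #1\rangle}

\title{How to Realize Every Tree on the Same Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A map $f:[n]\to\{0,1\}^d$ is fixed first, and a graph $G=([n],E)$ is revealed
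afterwards. We say that $G$ is realizable on $f$ if there are non-negative
weights $w_1,\dots,w_d$ and a threshold $\theta>0$ such that
\[
uv\in E \qquad\text{if and only if}\qquad \sum_i w_i\,(f(u)_i-f(v)_i)^2<\theta\,.
\]
Quader and Russell showed that a uniformly random map with $d=O(n\log n)$
realizes any given tree with high probability, and that every fixed map with
$d\le n/2$ fails on almost all trees.

We prove that their lower bound for fixed maps is tight up to a constant
factor. We construct one explicit map with $d=O(n)$ on which \emph{all}
$n^{n-2}$ labeled trees are realizable. More generally, one map with
$d=O(a^2n)$ realizes all graphs of arboricity at most $a$. For
$1/n\le p\le 1/2$, the least dimension of a fixed map that realizes the random
graph $G(n,p)$ with high probability is $\Theta(pn^2)$.

Our maps are designed rather than uniformly random, and our weights are large.
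The main tool is a mass production theorem. It lets each of the $n$ vertices
use a function with $O(\log n)$-bit values, at the price of $O(1)$ Boolean
coordinates per vertex.
\end{abstract}

\section{Introduction}\label{sec:intro}

A 2018 paper of Quader and Russell \cite{QR18} studied the following question,
which arose in the analysis of gene expression data. Each element of $V=[n]$
comes with a feature vector $f(v)\in\{0,1\}^d$. The vectors cannot be moved,
but the features can be reweighted. Write $\|x\|_w^2=\sum_i w_ix_i^2$. A graph
$G=(V,E)$ is \emph{realizable on $f$} if there are $w\in\RR_{\ge0}^d$ and
$\theta>0$ such that, for all distinct $u,v\in V$,
\begin{equation}\label{eq:realize}
uv\in E\qquad\text{if and only if}\qquad \|f(u)-f(v)\|_w^2<\theta\,.
\end{equation}
A tree realized in this way is the unique minimum spanning tree of the points.
Replacing $\{0,1\}$ by any other two reals only rescales the distances.

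\paragraph{The gap.}
For a uniformly random $f$, it is shown in \cite{QR18} that $O(n\log n)$
coordinates realize a given tree with high probability. The bound given there
for a graph of arboricity $a$ is $O(a^2n\log n)$. The lower bounds of
\cite{QR18} apply to \emph{every} fixed map, random or not: a random tree needs
$d>n/2$, and the random graph $G(n,1/2)$ needs $d>\binom n2/6$. Reducing the
gap between $n$ and $n\log n$ for trees is left there as an open problem.

\paragraph{The motivation behind this work.}
It is tempting to guess that the lower bound should be raised to order
$n\log n$ for every map. In a tree, each vertex has to single out its parent
among $n$ candidates, and a Boolean coordinate reveals only one bit about a
candidate. The guess is correct if the weights are zero or one, as they are in
the algorithms of \cite{QR18} (see Proposition~\ref{prop:lower}). We show that
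it is false for general non-negative weights.

\paragraph{Our problem: One map for many graphs.}
We work in the setting of the lower bounds. The map may be chosen freely, but
it must be chosen before the graph is known.

\begin{problem}[Graph Realization on Fixed Points]\label{prob:main}
We are given a class of graphs on the labeled vertex set $[n]$, or a
distribution on such graphs. Find the least $d$ for which a single map
$f:[n]\to\{0,1\}^d$ realizes every graph in the class, or a sample from the
distribution with probability $1-o(1)$. Only $w$ and $\theta$ may depend on the
graph. In particular, the vertices may not be reassigned to the points.
\end{problem}

\subsection{Our Contributions}

We determine the order of the answer for trees, for any fixed arboricity, and
for $G(n,p)$ with $1/n\le p\le 1/2$.

\begin{theorem}[Realizing every tree, see Theorem~\ref{thm:tree}]\label{thm:i-tree}
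There is an explicit map $f:[n]\to\{0,1\}^{O(n)}$ on which every tree on $[n]$
is realizable.
\end{theorem}

\begin{theorem}[Realizing every sparse graph, see Theorem~\ref{thm:graph}]\label{thm:i-graph}
For each $a\in[n]$ there is an explicit map $f:[n]\to\{0,1\}^{O(a^2n)}$ on
which every graph on $[n]$ of arboricity at most $a$ is realizable.
\end{theorem}

\begin{theorem}[Random graphs, see Theorem~\ref{thm:random} and
Proposition~\ref{prop:lower}]\label{thm:i-random}
Let $1/n\le p\le1/2$. The least dimension of a fixed map on which $G(n,p)$ is
realizable with probability $1-o(1)$ is $\Theta(pn^2)$.
\end{theorem}

Here ``explicit'' means computable in deterministic polynomial time.
Theorem~\ref{thm:i-tree} shows that the lower bound $n/2$ of
\cite[Theorem~5.3]{QR18} can be improved by a constant factor at most. This
remains so if we ask for all trees instead of most. To our knowledge, the best
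previous upper bound, even for most trees, was the $O(n\log n)$ that follows
from \cite{QR18} by averaging over $f$.

The new part of all three theorems is the upper bound. The matching lower
bounds come from a standard counting argument. We prove no new upper bound for
\emph{uniformly random} maps, and the constants in our $O(\cdot)$ are very
large.

\paragraph{An application.}
Realizing a tree with few features is proposed in \cite{QR18} as evidence that
the data explain the tree. Theorem~\ref{thm:i-tree} gives a data set with
$O(n)$ binary features that ``explains'' every tree. Above a linear dimension,
therefore, such an argument needs an assumption on the data or a restriction on
the weights.

\subsection{Realizing Trees}

\paragraph{Lengths to products.}
A vertex $u$ can single out its parent $\pi(u)$ with the parabola
$\frac12-(v-\pi(u))^2$. So it suffices to express the functions
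$\alpha(u)\tau(v)+\alpha(v)\tau(u)$ through weighted distances, where $\alpha$
is arbitrary and $\tau(v)$ is $1$, $v$ or $v^2$. Writing $\tau$ in binary costs
order $\log n$ coordinates for each $u$. This is the logarithm that we have to
remove.

\paragraph{Sharing the bits.}
For a single $u$ the cost is unavoidable, since a combination of $k$ Boolean
functions takes at most $2^k$ values. Many vertices, however, can share it. We
show this in two moves. A double commutator identity makes the factor depending
on $v$ Boolean, at the price of large integers in the factor depending on $u$.
Lines in an affine plane then make those integers Boolean too. Each move loses
only a constant factor.

\paragraph{Removing the signs.}
So far the weights may be negative. We repair this by adding $O(n)$ coordinates
so that some strictly positive weighting makes all distances \emph{exactly}
equal. A large multiple of that weighting can be added to any other weighting
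without changing the order of the distances.

\subsection{Realizing Graphs}

For graphs of small arboricity, we replace the parabola by a polynomial of
higher degree. For $G(n,p)$ this would be wasteful. There we split the vertices
into parts of size about $1/p$, so that most pairs of parts span a graph of
bounded arboricity. The remaining pairs are handled by interpolation.

\subsection{Related Problems}

\paragraph{Geometric representations of graphs.}
When the points may depend on the graph and have real coordinates, sparse
graphs have threshold representations of very low dimension; see \cite{RRS89}
for inner products and \cite{ADTT25} for bounded-degree trees in normed spaces.
Selecting a few neighbors with a low-degree polynomial is a standard device,
familiar from cyclic polytopes and from sign-rank \cite{AFR85}. We use it in
Claim~\ref{claim:poly}. Our difficulty is that the points are Boolean and are
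the same for all graphs.

\paragraph{Many bits per Boolean coordinate.}
A factor of $\log n$ is also saved in coin weighing \cite{Lin65} and in
reconstructing graphs from additive queries \cite{GK00,BM11}. There it suffices
that different inputs give different sums, whereas we need a separating
hyperplane for each graph. Threshold gates with very large weights
\cite{Has94,AV97} and $0/1$-polytopes with almost factorially many facets
\cite{CF26} exhibit a similar richness of the cube. In our problem the points
to be separated are only the $\binom n2$ vectors $f(u)\oplus f(v)$, and all the
required separations are prescribed.

\paragraph{Other areas.}
That many copies of a task can be cheaper than the sum of their costs goes back
to Uhlig's mass production of Boolean functions \cite{Uhl74}. Commutators are
used to cancel unwanted terms in \cite{BC92}, in a different setting. Our use
of lines, identity~\eqref{eq:lines} below, is borrowed from majority-logic
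decoding and from the codes with many disjoint recovery sets of Fazeli, Vardy
and Yaakobi \cite[Lemma~7]{FVY15}. We read it over the integers instead of
$\FF_2$.

\subsection{Organization}

Section~\ref{sec:def} reduces realization to linear algebra.
Section~\ref{sec:tree} contains the construction and the theorem on trees.
Section~\ref{sec:graph} treats arboricity, and Section~\ref{sec:random} treats
random graphs and the lower bounds. Some auxiliary proofs are in the Appendix.

\section{Definitions}\label{sec:def}

We write $\one_S$ for the indicator of a set $S$, $\delta_x$ for
$\one_{\{x\}}$, and $\one[P]$ for the truth value of a statement $P$. The
function $r\otimes g$ sends $(x,y)$ to $r(x)g(y)$. All spans are over $\RR$. A
\emph{family} of sets is a list, with repetitions allowed, and a union of
families is their concatenation.

\begin{definition}[Kernels and potentials]
A \emph{kernel} on $V$ is a symmetric real function on the pairs of
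\emph{distinct} elements of $V$. For $S\subseteq V$ and $\alpha,\tau:V\to\RR$,
define the kernels
\[
K_S(u,v)=\one_S(u)\one_S(v)\,,\qquad
(\alpha\odot\tau)(u,v)=\alpha(u)\tau(v)+\alpha(v)\tau(u)\,.
\]
A \emph{potential} is a kernel $\alpha\odot1$, that is, one of the form
$\alpha(u)+\alpha(v)$. A kernel \emph{represents} a graph if it is positive on
the edges and negative on the non-edges.
\end{definition}

Constants are potentials. For disjoint sets $S$ and $T$ we have
\begin{equation}\label{eq:union}
K_{S\cup T}=K_S+K_T+\one_S\odot\one_T\,.
\end{equation}

\begin{definition}[Span, balance, and carrying]
Let $\cF$ be a family of subsets of $V$. Let $\Span{\cF}$ be the space spanned
by the potentials and the kernels $K_S$, $S\in\cF$. We call $\cF$
\emph{balanced} if $\sum_{S\in\cF}c_SK_S$ is a potential for some strictly
positive numbers $c_S$. We say that $\cF$ \emph{carries} $\tau:V\to\RR$ if
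$\alpha\odot\tau\in\Span{\cF}$ for every $\alpha:V\to\RR$.
\end{definition}

For example, the family of all $\binom n2$ pairs is balanced, and its span
contains every kernel. Every family carries the constant functions.

\begin{fact}\label{fact:basic}
Let $\cF$ be a balanced family on $V$.
\begin{enumerate}
\item[(a)] Every $M\in\Span{\cF}$ is a potential plus $\sum_{S\in\cF}c_SK_S$
with all $c_S>0$.
\item[(b)] If $\cG$ is balanced, or if $\sum_{S\in\cG}K_S\in\Span{\cF}$, then
$\cF\cup\cG$ is balanced.
\item[(c)] For $V'\subseteq V$, the family $(S\cap V')_{S\in\cF}$ is balanced
on $V'$. If $\cF$ carries $\tau$, then this family carries $\tau|_{V'}$.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), add a large multiple of the balancing coefficients to any expansion of
$M$. The first case of (b) is immediate, and the second follows by applying (a)
to $-\sum_{S\in\cG}K_S$. For (c), restrict every identity to the pairs in $V'$.
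\end{proof}

\begin{definition}[The map of a family]
The map $f_\cF:V\to\{0,1\}^{|\cF|+|V|}$ has a coordinate $\one_S$ for each
$S\in\cF$ and a coordinate $\delta_x$ for each $x\in V$.
\end{definition}

\begin{lemma}[From kernels to weights]\label{lem:weights}
If $\cF$ is balanced and some $M\in\Span{\cF}$ represents $G$, then $G$ is
realizable on $f_\cF$.
\end{lemma}

\begin{proof}
Expand $M$ as in Fact~\ref{fact:basic}(a), and give the coordinate $\one_S$ the
weight $c_S/2$. Since
$(\one_S(u)-\one_S(v))^2=\one_S(u)+\one_S(v)-2K_S(u,v)$, these coordinates
contribute $\alpha(u)+\alpha(v)-M(u,v)$ to the squared distance, for some
$\alpha:V\to\RR$. Choose $\theta>2\max|\alpha|$ and give $\delta_x$ the weight
$\theta/2-\alpha(x)>0$. Then $\|f_\cF(u)-f_\cF(v)\|_w^2=\theta-M(u,v)$ for all
$u\ne v$.
\end{proof}

\begin{definition}[Pencils of lines]
For a power of two $q$, fix distinct lines $\ell_1,\dots,\ell_q$ through the
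origin of $\FF_q^2$. For $0\le h\le q$, let
$\Lambda_h=(\ell_1\cup\dots\cup\ell_h)\setminus\{0\}$.
\end{definition}

The lines meet only at the origin, so
\begin{equation}\label{eq:lines}
h\,\delta_0=\sum_{s=1}^h\one_{\ell_s}-\one_{\Lambda_h}\,.
\end{equation}

\begin{definition}[Degeneracy and arboricity]
A graph is \emph{$k$-degenerate} if its vertices can be ordered so that each
has at most $k$ earlier neighbors. Equivalently, every non-empty subgraph has a
vertex of degree at most $k$. The \emph{arboricity} of a graph is the least
number of forests that cover its edges.
\end{definition}

\section{Realizing Every Tree}\label{sec:tree}

Let $\tau_j(v)=v^j$ for $v\in[n]$. The following claim tells us which functions
we need to carry.

\begin{claim}[Selecting neighbors]\label{claim:poly}
Every $k$-degenerate graph on $[n]$ is represented by a kernel of the form
$\sum_{j=0}^{2k}\alpha_j\odot\tau_j$.
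\end{claim}

\begin{proof}
Fix an ordering as in the definition, and let $N^-(u)$ be the set of earlier
neighbors of $u$. Put $P_u(t)=\frac12-\prod_{x\in N^-(u)}(t-x)^2$, where an
empty product is $1$. For $v\in[n]$ we have $\frac12\le|P_u(v)|\le n^{2k}$, and
$P_u(v)>0$ exactly when $v\in N^-(u)$. If $u$ is the $i$th vertex, let
$\lambda_u=(4n^{2k})^i$. The kernel $\lambda_uP_u(v)+\lambda_vP_v(u)$ has the
required form. When $u$ comes after $v$, its sign is the sign of $P_u(v)$.
\end{proof}

Trees are $1$-degenerate, so we need a balanced family of size $O(n)$ that
carries $\tau_1$ and $\tau_2$. We construct one for any polynomially bounded
non-negative integer function. The first step ignores balance, and the second
step restores it.

\subsection{Step One: Mass Production with Rectangles}

\begin{lemma}[Double commutator]\label{lem:comm}
Let $L,\Gamma\ge1$ be integers and let $\gamma\in\{0,\dots,\Gamma\}^L$. Let
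$U=\{u\in\ZZ_{\ge0}^L:\sum_su_s\le L\}$, so that $|U|=\binom{2L}L\le4^L$. There
are at most $8|U|$ pairs $(r_i,\sigma_i)$, with $r_i\in\ZZ^U$,
$\|r_i\|_\infty\le L\Gamma$ and $\sigma_i\in\{0,1\}^L$, such that the span of
the functions $r_i\otimes\sigma_i$ contains $\delta_u\otimes\gamma$ for every
$u\in U$.
\end{lemma}

\begin{proof}
Define linear operators on $\RR[y_1,\dots,y_L]$ by their action on the
monomials $y^u$:
\[
P_s\,y^u=(u_s\bmod2)\,y^u\,,\qquad
Y\,y^u=\sum_{s=1}^L(-1)^{u_s}y_s\,y^u\,,\qquad
X\,y^u=\sum_{s=1}^L\gamma_s\frac{\partial y^u}{\partial y_s}\,.
\]
Multiplication by $y_{s'}$ changes $(u_s\bmod 2)$ by $(-1)^{u_s}$ if $s'=s$,
and leaves it unchanged otherwise. Hence $P_sY-YP_s$ is multiplication by
$y_s$. The product rule gives $Xy_s-y_sX=\gamma_sI$. Substituting the first
identity into the second, we get
\[
\gamma_sI=XP_sY-XYP_s-P_sYX+YP_sX=\sum_{j=1}^4W_jP_sA_j\,,
\]
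where $(W_1,\dots,W_4)=(X,-XY,-I,Y)$ and $(A_1,\dots,A_4)=(Y,I,YX,X)$. The
point is that $W_j$ and $A_j$ do not depend on $s$.

For an operator $A$, let $A(x,u)$ be the coefficient of $y^x$ in $Ay^u$. Each
$A_j$ raises degrees by at most one. So for $u,u'\in U$ and $s\in[L]$,
\[
\delta_u(u')\,\gamma_s=\sum_{j=1}^4\sum_x W_j(u,x)\cdot A_j(x,u')\,(x_s\bmod2)\,,
\]
where $x$ ranges over the $\binom{2L+1}L\le2|U|$ exponent vectors of degree at
most $L+1$. For $i=(j,x)$, take $r_i(u')=A_j(x,u')$ and $\sigma_i=x\bmod2$.

It remains to bound the entries. Those of $I$ and $Y$ lie in $\{0,\pm1\}$. For
$u'\in U$, the coefficients of $Xy^{u'}$ are non-negative integers with sum at
most $L\Gamma$. Thus $|A_j(x,u')|\le L\Gamma$ for all four operators.
\end{proof}

\begin{proposition}[Mass production]\label{prop:rect}
Let $L\ge1$ and $J=\{0,\dots,2^L-1\}$, and let $\iota(t)=t$ for $t\in J$. Let
$B$ be a set of size $b=2^{12L}$. There are at most $512b$ pairs of sets
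$S_i\subseteq B$, $T_i\subseteq J$ such that the span of the functions
$\one_{S_i}\otimes\one_{T_i}$ contains $\delta_a\otimes\iota$ for every
$a\in B$.
\end{proposition}

A single function $\delta_a\otimes\iota$ needs $L$ rectangles. The proposition
produces $b$ of them with $512$ rectangles each.

\begin{proof}
\emph{Making the second factor Boolean.}
Apply Lemma~\ref{lem:comm} with $\gamma=(1,2,4,\dots,2^{L-1})$ to get pairs
$(r_i,\sigma_i)$. Let $t_1,\dots,t_L$ be the binary digits of $t\in J$, least
significant first. The linear map that sends $\sigma\in\RR^L$ to the function
$t\mapsto\sum_s\sigma_st_s$ takes $\gamma$ to $\iota$, and takes $\sigma_i$ to
some $g_i:J\to\{0,\dots,L\}$. Hence every $\delta_u\otimes\iota$ lies in the
span of the $r_i\otimes g_i$.

Apply the lemma again with $\gamma'=(1,2,3,\dots,L)$ to get pairs
$(r'_j,\sigma'_j)$. For fixed $i$, the linear map
$\sigma\mapsto\sum_s\sigma_s\one[g_i(\cdot)=s]$ takes $\gamma'$ to $g_i$, and
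takes $\sigma'_j$ to the indicator of some $T_{ij}\subseteq J$. Hence every
$\delta_{u'}\otimes g_i$ lies in the span of the $r'_j\otimes\one_{T_{ij}}$.

It follows that every $(\delta_u\otimes\delta_{u'})\otimes\iota$ lies in the
span of the functions $(r_i\otimes r'_j)\otimes\one_{T_{ij}}$. There are at
most $64|U|^2$ of them. With $q=16^L$, we have $|U|^2\le q$ and
$\|r_i\otimes r'_j\|_\infty\le 2^{L-1}L^3\le q$.

Split $[q]$ into at most $2q/|U|^2$ parts of size at most $|U|^2$, and identify
each part with a subset of $U^2$. Restrict the construction to each part and
extend it by zero. We obtain at most $128q$ pairs $(r,T)$, with
$r:[q]\to\{-q,\dots,q\}$ and $T\subseteq J$, such that the span of the
$r\otimes\one_T$ contains $\delta_c\otimes\iota$ for all $c\in[q]$.

\emph{Making the first factor Boolean.}
Identify $B$ with $[q]\times\FF_q^2$. For $r:[q]\to\{0,\dots,q\}$ and
$z\in\FF_q^2$, identity~\eqref{eq:lines} gives
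\[
r\otimes\delta_z=\sum_{s=1}^q\one_{\{c\,:\,r(c)\ge s\}\times(z+\ell_s)}
-\one_{\{(c,x)\,:\,x\in z+\Lambda_{r(c)}\}}\,.
\]
Each line has only $q$ translates. So, as $z$ varies, at most $2q^2$ sets occur
on the right. A signed $r$ is the difference of its positive and negative
parts. Thus for each of our pairs $(r,T)$, all the functions $r\otimes\delta_z$
lie in the span of the indicators of at most $4q^2$ subsets of $B$. Pair each
of these subsets with $T$. This gives at most $128q\cdot4q^2=512b$ rectangles,
whose span contains every $\delta_c\otimes\delta_z\otimes\iota$.
\end{proof}

\subsection{Step Two: Balancing the Family}

We will place a copy of these rectangles on each of many blocks of $b$
vertices. To balance the resulting family, we must cancel an unstructured
$b\times b$ matrix inside every block. Cancelling it entry by entry would cost
order $b^2$ sets per block, and we can afford only $O(b)$. We use two lemmas,
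both proved in Appendix~\ref{app:tree}.

\begin{lemma}[Prescribed inner products]\label{lem:gram}
Let $\Psi$ be an integer-valued kernel on a set $B$ of size $b$. Let $H$ be an
integer with $H\ge3b+\max|\Psi|$. There are $r_1,\dots,r_{3b}\in\ZZ^B$ with
$\|r_j\|_\infty\le H^2$ such that $\sum_jr_j(a)r_j(a')=\Psi(a,a')$ for all
$a\ne a'$.
\end{lemma}

\begin{definition}[Coarse kernels]
Let $\Omega$ be a finite vector space over $\FF_2$, and let $W\subseteq W'$ be
subspaces. A kernel $M$ on $\Omega$ has \emph{type} $(W,W')$ if $M(u,v)$
depends only on the cosets $u+W$ and $v+W$, and vanishes unless $u+v\in W'$.
The \emph{cost} of the type is $|\Omega/W|\cdot|W'/W|$.
\end{definition}

\begin{lemma}[Coarse kernels are cheap]\label{lem:coarse}
For any list of types of total cost $c$, there is a balanced family of at most
$2|\Omega|+c$ sets whose span contains all kernels of these types.
\end{lemma}

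\begin{proposition}[Carrying one digit]\label{prop:digit}
Let $n\ge2^{128}$ and $L=\lfloor(\log_2n)/128\rfloor$. Every function
$\tau:[n]\to\{0,\dots,2^L-1\}$ is carried by a balanced family of at most
$12352\,n$ sets.
\end{proposition}

\begin{proof}
\emph{The ground set.}
Let $B=\FF_2^{12L}$, $b=|B|$ and $H=1027b$. Let $Q$ be the least power of two
with $bQ^2\ge2n$, and put $\Omega=B\times\FF_Q^2$. Then $|\Omega|<8n$. Since
$n\ge2^{128L}$, we have $Q\ge2^{58L}$, and so
\begin{equation}\label{eq:Q}
Q\ge2^{22+36L}\ge bH^2\qquad\text{and}\qquad Q\ge2^{L+1}\,.
\end{equation}
In this proof, the lines $\ell_s$ and the sets $\Lambda_h$ lie in $\FF_Q^2$.

A \emph{block} is a set $B\times\{z\}$ with $z\in\FF_Q^2$. A \emph{slab} is a
set $B\times\{\xi\}\times\FF_Q$ with $\xi\in\FF_Q$. Embed $[n]$ in $\Omega$ so
that different level sets of $\tau$ use different slabs. This is possible,
since it takes at most $n/(bQ)+2^L\le Q$ slabs. Extend $\tau$ to a function
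$\Omega\to\{0,\dots,2^L-1\}$ that is constant on each slab. By
Fact~\ref{fact:basic}(c), it suffices to find a balanced family on $\Omega$
that carries $\tau$ and has at most $1544|\Omega|$ sets. It will have the form
$\cF=\cF_0\cup\cG_1\cup\cG_2$.

\emph{The coarse sets $\cF_0$.}
Write two distinct points of $\Omega$ as $u=(a,x)$ and $v=(a',x')$. Consider
the following kernels, where $\Theta$ is any symmetric function on $B\times B$.
\begin{enumerate}
\item[(i)] Kernels depending only on the slabs of $u$ and $v$. They have type
$(B\times\{0\}\times\FF_Q,\ \Omega)$, of cost $Q^2$.
\item[(ii)] Kernels $\Theta(a,a')$. They have type
$(\{0\}\times\FF_Q^2,\ \Omega)$, of cost $b^2$.
\item[(iii)] Kernels $\Theta(a,a')\one_{\ell_s}(x+x')$ with $s\le H^2$. They
have the types $(\{0\}\times\ell_s,\ B\times\ell_s)$, of total cost $H^2b^2Q$.
\end{enumerate}
By~\eqref{eq:Q}, each of the three costs is at most $bQ^2=|\Omega|$.
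Lemma~\ref{lem:coarse} gives a balanced family $\cF_0$ of at most $5|\Omega|$
sets whose span contains all these kernels.

\emph{The working sets $\cG_1$.}
Take the pairs $(S_i,T_i)$ of Proposition~\ref{prop:rect}, and put
$g_i=\one_{T_i}\circ\tau$. This function is constant on each slab, hence on
each block. For each $i$ and each $z\in\FF_Q^2$, let
\[
S_{i,z}=S_i\times\{z\}\,,\qquad S'_{i,z}=(B\setminus S_i)\times\{z\}\,,\qquad
T_{i,z}=\{v\in\Omega: g_i(v)\ne g_i(0,z)\}\,.
\]
The set $T_{i,z}$ is a union of slabs and is disjoint from $B\times\{z\}$. Let
$\cG_1$ consist of the sets
\[
S_{i,z}\,,\qquad S_{i,z}\cup T_{i,z}\,,\qquad S'_{i,z}\cup T_{i,z}
\]
for all $i$ and $z$. Then $|\cG_1|\le3\cdot512b\cdot Q^2=1536|\Omega|$.

We claim that $\cF_0\cup\cG_1$ carries $\tau$. The kernel $K_{T_{i,z}}$ is of
kind (i), so $\one_{S_{i,z}}\odot\one_{T_{i,z}}$ lies in the span
by~\eqref{eq:union}. Now $\one_{T_{i,z}}$ is $g_i$ or $1-g_i$, and the span
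contains all potentials. Hence it contains $\one_{S_{i,z}}\odot g_i$. If
$\delta_a\otimes\iota=\sum_ic_i\one_{S_i}\otimes\one_{T_i}$, then
\[
\delta_{(a,z)}\odot\tau=\sum_ic_i\,\one_{S_{i,z}}\odot g_i\,.
\]
Proposition~\ref{prop:rect} supplies such coefficients for every $a$, and the
claim follows by linearity.

Next we compute the sum of the kernels of $\cG_1$. By~\eqref{eq:union}, the
three sets indexed by $(i,z)$ contribute
\[
2K_{S_{i,z}}+K_{S'_{i,z}}+2K_{T_{i,z}}+\one_{B\times\{z\}}\odot\one_{T_{i,z}}\,.
\]
The third term is of kind (i). So is the sum of the fourth term over $z$, which
equals $2\cdot\one[g_i(u)\ne g_i(v)]$. Therefore
\begin{equation}\label{eq:G1}
\sum_{S\in\cG_1}K_S\equiv\Phi(a,a')\,\one[x=x']\pmod{\Span{\cF_0}}\,,
\qquad\text{where}\quad
\Phi=\sum_i\bigl(2K_{S_i}+K_{B\setminus S_i}\bigr)\,.
\end{equation}
Since $u\ne v$, the condition $x=x'$ forces $a\ne a'$. The kernel $\Phi$ on $B$
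takes integer values between $0$ and $1024b$.

\emph{The cancelling sets $\cG_2$.}
Apply Lemma~\ref{lem:gram} with $\Psi=-\Phi$ and $H=1027b$ to get
$r_1,\dots,r_{3b}$. We simulate these integer vectors by sets. For an integer
$h$ with $|h|\le H^2$, put
\[
D_h=\Lambda_{|h|}\quad\text{if }h\le0\,,\qquad
D_h=\FF_Q^2\setminus\Lambda_h\quad\text{if }h>0\,.
\]
Let $\cI$ be the span of the constant function $1$ and the functions
$\one_{\ell_s}$, $s\le H^2$, on $\FF_Q^2$. By~\eqref{eq:lines}, we have
$\one_{D_h}\in h\delta_0+\cI$ in both cases.

Consider the convolution $(\phi*\psi)(x)=\sum_z\phi(z)\psi(x+z)$, whose
identity element is $\delta_0$. The space $\cI$ is closed under it. Indeed,
$\one_{\ell_s}*\one_{\ell_s}=Q\one_{\ell_s}$, while
$\one_{\ell_s}*\one_{\ell_{s'}}=1$ for $s\ne s'$, and a convolution with a
constant is constant. Consequently,
\begin{equation}\label{eq:conv}
\one_{D_h}*\one_{D_{h'}}\in hh'\delta_0+\cI\,.
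\end{equation}
Let $\cG_2$ consist of the $3bQ^2=3|\Omega|$ sets
\[
R_{j,z}=\{(a,x)\in\Omega: x\in z+D_{r_j(a)}\}\,,\qquad j\in[3b],\ z\in\FF_Q^2\,.
\]
By~\eqref{eq:conv},
\[
\sum_{j,z}K_{R_{j,z}}(u,v)
=\sum_j\bigl(\one_{D_{r_j(a)}}*\one_{D_{r_j(a')}}\bigr)(x+x')
=\one[x=x']\sum_jr_j(a)r_j(a')+\phi_{a,a'}(x+x')\,,
\]
where $\phi_{a,a'}=\phi_{a',a}\in\cI$. The last term is a sum of kernels of
kinds (ii) and (iii). By the choice of the $r_j$,
\begin{equation}\label{eq:G2}
\sum_{S\in\cG_2}K_S\equiv-\Phi(a,a')\,\one[x=x']\pmod{\Span{\cF_0}}\,.
\end{equation}

Adding \eqref{eq:G1} and \eqref{eq:G2} shows that
$\sum_{S\in\cG_1\cup\cG_2}K_S\in\Span{\cF_0}$. By Fact~\ref{fact:basic}(b), the
family $\cF=\cF_0\cup\cG_1\cup\cG_2$ is balanced. It carries $\tau$, and it has
at most $(5+1536+3)|\Omega|=1544|\Omega|$ sets.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Carrying an integer function]\label{thm:carry}
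There is an absolute constant $C$ with the following property. For all integers
$n\ge2$ and $j\ge1$, every function $\tau:[n]\to\{0,\dots,n^j\}$ is carried by
a balanced family of at most $Cjn$ sets. The family can be constructed in time
polynomial in $n$ and $j$.
\end{theorem}

\begin{proof}
If $n<2^{128}$, take the family of all pairs. Otherwise write $\tau$ in base
$2^L$, with $L$ as in Proposition~\ref{prop:digit}. Since
$L\ge(\log_2n)/256$, there are at most $256j+1$ digits. Take the union of the
families that carry the digits. It is balanced, and it carries $\tau$ by
linearity. Every object in the construction has polynomial size and is given by
a formula or by the recursion in the proof of Lemma~\ref{lem:gram}.
\end{proof}

\begin{theorem}[Realizing every tree]\label{thm:tree}
For every $n\ge2$ there is a map $f:[n]\to\{0,1\}^d$ with $d\le(3C+1)n$ on
which every forest on $[n]$ is realizable. The map, and the weights for a given
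forest, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\cF$ be the union of the families that Theorem~\ref{thm:carry} gives for
$\tau_1$ and $\tau_2$. It is balanced and has at most $3Cn$ sets. By
Claim~\ref{claim:poly} with $k=1$, every forest is represented by a kernel in
$\Span{\cF}$. Lemma~\ref{lem:weights} shows that it is realizable on $f_\cF$.

After scaling $w$ and $\theta$, we may require $\theta\ge1$, squared lengths at
most $\theta-1$ on the edges, and squared lengths at least $\theta$ on the
non-edges. This is a feasible linear program of polynomial size, so a solution
can be found in polynomial time.
\end{proof}

\paragraph{Some remarks.}
On $\{0,1\}^d$, the squared weighted Euclidean distance equals the weighted
$\ell_1$ distance, so all our results hold for that metric too. The factors
$\lambda_u$ in Claim~\ref{claim:poly} make our weights exponentially large. For
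$d=O(n)$, Proposition~\ref{prop:lower}(c) shows that integer weights must reach
at least $n^{\Omega(1)}$ on some tree.

\section{Realizing Every Sparse Graph}\label{sec:graph}

Cycles cause no difficulty for this method. Only the degree of the selecting
polynomial changes.

\begin{theorem}[Realizing every graph of small arboricity]\label{thm:graph}
For all $n\ge2$ and $a\in[n]$ there is a map $f:[n]\to\{0,1\}^d$ with
$d\le(8Ca^2+1)n$ on which every graph on $[n]$ of arboricity at most $a$ is
realizable. The map can be computed in polynomial time.
\end{theorem}

\begin{proof}
In such a graph, a subgraph on $h\ge1$ vertices has at most $a(h-1)$ edges, so
it has a vertex of degree less than $2a$. Thus the graph is
$(2a-1)$-degenerate. Let $\cF$ be the union of the families that
Theorem~\ref{thm:carry} gives for $\tau_1,\dots,\tau_{4a-2}$. Its size is at
most $Cn\sum_{j\le4a-2}j\le8Ca^2n$. Now apply Claim~\ref{claim:poly} and
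Lemma~\ref{lem:weights}.
\end{proof}

For example, one map of dimension $O(n)$ realizes all planar graphs on $[n]$.
For every fixed $a$ the order $n$ is optimal, since the class contains all
trees.

\section{Realizing Random Graphs and Trees}\label{sec:random}

We first record the lower bounds. Parts (a) and (b) below use the counting
method of \cite{QR18}, with the classical bound on the number of linearly
separable sets \cite{Cov65,Sau72}. We claim no novelty for the argument, which
is given in Appendix~\ref{app:random}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Fix $\varepsilon\in(0,1)$, and let $f:[n]\to\{0,1\}^d$ be arbitrary. The
following hold even if negative weights are allowed.
\begin{enumerate}
\item[(a)] If $d\le(1-\varepsilon)n$, then only an $o(1)$ fraction of the trees
on $[n]$ are realizable on $f$.
\item[(b)] If $1/n\le p\le1/2$ and $d\le(1-\varepsilon)p\binom n2$, then
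$G(n,p)$ is realizable on $f$ with probability $o(1)$.
\item[(c)] If all trees on $[n]$ are realizable on $f$ with weights from a
fixed set of $\omega\ge2$ numbers, then $d\ge(n-2)\log n/\log\omega$.
\end{enumerate}
\end{proposition}

The random graph $G(n,p)$ typically has arboricity of order at least $pn$, so
Theorem~\ref{thm:graph} cannot give it a dimension below order $p^2n^3$. The
next theorem removes the extra factor $pn$ and matches part (b).

\begin{theorem}[Realizing a random graph]\label{thm:random}
Let $1/n\le p\le1/2$. There is a map $f:[n]\to\{0,1\}^d$ with $d=O(pn^2)$ on
which $G\sim G(n,p)$ is realizable with probability $1-O(n^{-1/2})$. Both
implied constants are absolute.
\end{theorem}

Let $s=\lfloor1/p\rfloor$. Fix a partition of $[n]$ into
$\kappa=\lceil n/s\rceil\le3pn$ parts $V_1,\dots,V_\kappa$, each of size at
most $s$. The \emph{cell} $\{i,i'\}$, where $i=i'$ is allowed, is the set of
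pairs with one end in $V_i$ and the other in $V_{i'}$. A cell is \emph{good} if
the edges of $G$ in it form a $7$-degenerate graph, and \emph{bad} otherwise.
The following claim is proved in Appendix~\ref{app:random}.

\begin{claim}[Few bad cells]\label{claim:cells}
There is an absolute constant $s_0$ such that, if $s\ge s_0$, then with
probability $1-O(n^{-1/2})$ every index $i$ belongs to at most $\kappa/s$ bad
cells.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
If $s<s_0$, then $p$ is bounded below, and the family of all pairs suffices.
Assume $s\ge s_0$. Take a prime $P\in(n,2n]$, and consider the $16\kappa$
functions
\[
\one_{V_i}\tau_j\quad(i\in[\kappa],\ 0\le j\le14)\,,\qquad
\rho_j(v)=v^j\bmod P\quad(0\le j<\kappa)\,.
\]
They take values in $\{0,\dots,n^{14}\}$. By Theorem~\ref{thm:carry}, one
balanced family $\cF$ of size $O(\kappa n)=O(pn^2)$ carries all of them. This
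family does not depend on $G$. By Lemma~\ref{lem:weights}, it suffices to
represent $G$ in $\Span{\cF}$ whenever the event in Claim~\ref{claim:cells}
occurs.

\emph{Good cells.}
Apply Claim~\ref{claim:poly} with $k=7$ to the edges in a good cell $\{i,i'\}$,
and multiply the resulting kernel by the indicator of the cell. For $i\ne i'$,
this turns a term $\alpha\odot\tau_j$ into
\[
(\one_{V_i}\alpha)\odot(\one_{V_{i'}}\tau_j)
+(\one_{V_{i'}}\alpha)\odot(\one_{V_i}\tau_j)\,.
\]
For $i=i'$ it gives just one of these two summands. So the product lies in
$\Span{\cF}$. Summing over the good cells, we get $M_1\in\Span{\cF}$ that has
the correct strict sign on the good cells and vanishes on the bad cells.

\emph{Bad cells.}
Let $X_u$ be the set of $v$ such that $uv$ lies in a bad cell. Then
$|X_u|\le s\cdot\kappa/s=\kappa$. The square matrix $(\rho_j(v))$, with
$j<|X_u|$ and $v\in X_u$, is a Vandermonde matrix modulo $P$. Its determinant
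is non-zero modulo $P$, so it is invertible over $\RR$. Hence there are reals
$\beta_j(u)$ such that, for every $v\in X_u$, the sum
$\sum_j\beta_j(u)\rho_j(v)$ is $1$ if $uv$ is an edge and $-1$ otherwise. The
kernel $M_0=\sum_j\beta_j\odot\rho_j$ lies in $\Span{\cF}$. In the bad cells it
equals $2$ on the edges and $-2$ on the non-edges.

For small enough $\eta>0$, the kernel $M_1+\eta M_0$ represents $G$.
\end{proof}

\section{Conclusions}

We showed that $\Theta(n)$ Boolean coordinates are necessary and sufficient for
one map to realize all labeled trees. The same holds for all graphs of any
fixed arboricity. For $G(n,p)$ with $1/n\le p\le1/2$, the answer is
$\Theta(pn^2)$. In each of these cases, the counting argument of \cite{QR18}
gives the right order for arbitrary fixed maps.

\paragraph{Future work.}
For growing $a\le n/2$, the dimension needed for \emph{all} graphs of
arboricity at most $a$ lies between $\Omega(an)$ and $O(a^2n)$. The lower bound
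follows from the VC dimension bound in Appendix~\ref{app:random}, applied to
the subgraphs of $K_{a,n-a}$. We do not know which end is correct. We also do
not know whether polynomially bounded integer weights suffice for all trees
when $d=O(n)$. Finally, the best constant for trees is open: we have not ruled
out $d=(1+o(1))n$.

\appendix

\section{Omitted Proofs for Realizing Trees}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Identify $B$ with $[b]$. We construct vectors $r_{c,i}$, for $c\in[b]$ and
$i\in\{0,1,2\}$, such that
\[
r_{c,i}(a)=0\ \text{ for }a<c\,,\qquad r_{c,i}(c)=H^i\,,\qquad
|r_{c,i}(a)|<H\ \text{ for }a>c\,.
\]
For such vectors, the equation required of a pair $c<a$ reads
\[
\sum_{i=0}^2H^i\,r_{c,i}(a)
=\Psi(c,a)-\sum_{c'<c}\sum_{i=0}^2r_{c',i}(c)\,r_{c',i}(a)\,.
\]
We proceed by induction on $c$. The right side is an integer that has already
been determined. Its absolute value is at most
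$\max|\Psi|+3(b-1)H^2<H^3$. Let $r_{c,0}(a),r_{c,1}(a),r_{c,2}(a)$ be the three
base-$H$ digits of this absolute value, each multiplied by the sign of the
right side. Then the equation holds, and the new entries have absolute value
less than $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
For each non-trivial character $\chi:\Omega\to\{\pm1\}$, take the two sets
$\chi^{-1}(1)$ and $\chi^{-1}(-1)$. Their kernels add up to $(1+\chi(u+v))/2$.
For $u\ne v$, the non-trivial characters sum to $-1$ at $u+v$. So the sum of
all these kernels is constant, and we have a balanced family $\mathcal H$ of
fewer than $2|\Omega|$ sets.

The characters span all real functions on $\Omega$. Hence $\Span{\mathcal H}$
contains every kernel that depends only on $u+v$. If $Z$ is a subspace, the
kernels of its cosets add up to $\one_Z(u+v)$. By Fact~\ref{fact:basic}(b), we
may therefore add all cosets of any subspaces to $\mathcal H$, and the family
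stays balanced.

For each listed type $(W,W')$, add the cosets of the subspaces $W+\{0,y\}$,
where $y$ runs over representatives of $W'/W$. These subspaces include $W$
itself, and the number of added sets is at most the cost of the type. If $A$
and $A'$ are distinct cosets of $W$ inside one coset of $W'$, then $A$, $A'$
and $A\cup A'$ have all been added. By~\eqref{eq:union}, the span contains
$\one_A\odot\one_{A'}$. These kernels, together with the kernels $K_A$ of all
cosets $A$ of $W$, span the kernels of type $(W,W')$.
\end{proof}

\section{Omitted Proofs for Random Graphs}\label{app:random}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $N=\binom n2$. A realizable edge set is the set of pairs on which
$\theta-\sum_iw_i(f(u)_i-f(v)_i)^2$ is positive. As $w$ and $\theta$ range over
the reals, these functions form a vector space of dimension at most $d+1$. The
positivity sets of such a space have VC dimension at most $d+1$. A system of
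subsets of an $N$-set with VC dimension at most $D$ has at most
$\sum_{i\le D}\binom Ni$ members \cite{Sau72}. So at most
$\sum_{i\le d+1}\binom Ni$ graphs are realizable on $f$.

(a) With $D=\lfloor(1-\varepsilon)n\rfloor+1$, this number is at most
$(eN/D)^D=n^{(1-\varepsilon+o(1))n}$. There are $n^{n-2}$ trees.

(b) Since $p\le1/2$, the probability of a graph does not increase with its
number of edges. So a set of at most $\sum_{i\le d+1}\binom Ni$ graphs has
probability at most that of the set of all graphs with at most $d+1$ edges. The
latter is $\Pr[\mathrm{Bin}(N,p)\le d+1]$. It is $o(1)$ by Chebyshev's
inequality, because $pN\to\infty$.

(c) For fixed $w$, the graphs given by different thresholds are nested, so at
most one of them has $n-1$ edges. Hence $\omega^d\ge n^{n-2}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:cells}]
A bad cell contains a subgraph of minimum degree at least $8$. This subgraph
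has $h$ vertices, for some $9\le h\le2s$, and at least $4h$ edges. Since
$p\le1/s$, a given cell is bad with probability at most
\[
\sum_{h=9}^{2s}\binom{2s}h\binom{\binom h2}{4h}s^{-4h}
\le\sum_{h=9}^{2s}\left[\frac{2es}h\Bigl(\frac{eh}{8s}\Bigr)^4\right]^h
=\sum_{h=9}^{2s}\left[\frac{e^5}{256}\Bigl(\frac h{2s}\Bigr)^3\right]^h
\le(2s)^{-27}\sum_{h\ge9}h^{27}(0.6)^h\,.
\]
The last series converges. So the probability is at most $s^{-10}$ once $s$ is
at least some absolute constant $s_0\ge2$.

If $s>n^{1/4}$, then the probability that any cell is bad is at most
$n^2s^{-10}\le n^{-1/2}$.

If $s\le n^{1/4}$, let $t=\lceil\kappa/s\rceil\ge n/s^2\ge\sqrt n$. Different
cells are disjoint sets of pairs, so they are bad independently. A given index
belongs to $\kappa$ cells. At least $t$ of them are bad with probability at
most
\[
\binom\kappa t s^{-10t}\le(es^{-9})^t\le2^{-\sqrt n}\,.
\]
A union bound over the $\kappa\le n$ indices finishes the proof.
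\end{proof}

\end{document}
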